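# Sharp thresholds for monotonicity in comparison-based preference learning with arbitrary embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A user who reports a preference for $a$ over $b$ should not see the score of $a$ go down. Fageot, Blanchard, Bareilles and Hoang proved this guarantee for linear Generalized Bradley-Terry models whose features form a *diffusion embedding*. We extend their theorem to arbitrary features, with the same estimator and the same notion of monotonicity. When each alternative has its own residual score, every embedding has a finite critical residual scale, and monotonicity holds exactly from that scale on. The transition is governed by the Lebesgue constant of ridge regression on the features. A constant of at most $1$ guarantees monotonicity, which covers all diffusion embeddings. For centered features, a constant of at least $2$ rules it out, and at every rational value in between, deciding monotonicity is coNP-complete. We also find the sharp threshold for Gaussian features of any covariance. In particular, a standard Gaussian embedding of $A$ alternatives becomes monotone at dimension $A^2/(2\pi)$.

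## 1 Introduction

Preference learning turns comparisons into scores. To score alternatives that nobody has compared, a common approach is to make the score a linear function of descriptive features. The resulting model may fail to be *monotone*: a comparison that favors an alternative can lower its score.

Consider a variant of the example of Fageot, Blanchard, Bareilles and Hoang [1]. Two alternatives have a single feature, with $x_a=1$ and $x_b=3$. A report that $a$ beats $b$ makes the feature weight $\beta$ negative, so the score of $a$ drops. Now give each alternative $c$ a residual parameter $\alpha_c$, regularized like $\beta$, and let its score be $x_c\beta+s\alpha_c$. The same report changes the score of $a$ by a positive multiple of $s^2-2$. The defect disappears once $s^2\ge2$, and an uncompared alternative is still scored through its feature.

With more alternatives, earlier comparisons alter the effect of the next one, and the guarantee must hold for all possible earlier data. The main theorem of [1] achieves this for diffusion embeddings, such as one-hot encodings. A single pair of feature vectors with negative inner product excludes an embedding from that class, whatever the value of $s$. This raises the following question.

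> *Given arbitrary features, for which residual scales is the model monotone?*

**Contributions.** First, we prove that every embedding has a finite critical scale $s_*$, and that monotonicity holds exactly when $s\ge s_*$ (Theorem 1). We give sufficient and necessary conditions in terms of one explicit quantity, the Lebesgue constant. For centered features they differ by a factor of two. Both are optimal, and the decision problem is coNP-complete throughout the gap. The main theorem of [1] follows, with $s_*=0$ for diffusion embeddings.

Second, we characterize monotonicity exactly, for every root law, embedding and Laplacian prior (Theorem 2). The criterion involves only the prior covariance of the scores, and underlies the other proofs.

Finally, we locate the transition for Gaussian embeddings, including its leading constant (Theorem 3). This determines the large-scale behavior of the probabilities estimated numerically in [1, Figure 1].

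**Related works.** Without features, monotonicity was proved for random utility models by Noothigattu, Peters and Procaccia [2], and for Generalized Bradley-Terry (GBT) models in [3]. The closest work is [1], from which we take the model and the notion of goodness. An appendix of [1] already proposes appending a large multiple of the identity to an embedding. Its bound depends on the Laplacian generated by the data and is unbounded over datasets, so it does not give monotonicity. Bareilles et al. [4] give a local sufficient condition for nonlinear models. A different property, concerning only the score difference within the compared pair, is studied in [4, 5].

Loss-based linear reward learning also violates other axioms, such as Pareto optimality [6, 7]. Nasipuri, Ray Chowdhury and Roy [8] restore those axioms with per-candidate slack, which is close in spirit to residual scores.

Several of our tools are classical. The sufficient condition in Theorem 1(i) can also be obtained by combining [1, Theorem 3] with a known property of inverses of diagonally dominant matrices [9, Section 2.5]. Summing an equation over superlevel sets is a standard way to prove maximum principles. Reductions from Max-Cut were used for interval matrices by Poljak and Rohn [10], and for P-matrices by Coxson [11]. Nonnegativity of the row sums of the inverse Gram matrix, which is necessary for monotonicity, also appears in the theory of support vector machines. Its Gaussian threshold is of order $A\log A$ [12], far below ours.

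**Paper structure.** Section 2 recalls the model. Section 3 states the results, and Section 4 proves the deterministic criteria. Section 5 treats random embeddings, and Section 6 concludes. The hardness reduction is in Appendix A.

## 2 Monotonicity of Linear GBT Models

This section fixes notation and recalls what we need from [1].

### 2.1 Notations

The alternatives form the set $\mathcal A=\{1,\dots,A\}$, with $A\ge2$. We write $e_a$ for the basis vectors of $\mathbb R^A$ and $e_{ab}=e_a-e_b$. The vector $\mathbf 1_U$ is the indicator of $U\subseteq\mathcal A$, and $\mathbf 1=\mathbf 1_{\mathcal A}$. For a vector $v$ and a matrix $Q$, we put $v(U)=\mathbf 1_U^Tv$ and $Q(U,U')=\mathbf 1_U^TQ\mathbf 1_{U'}$.

The parts $t^\pm=\max(\pm t,0)$ are taken entrywise. The Euclidean norm is $|v|$. For a matrix, $\|Q\|$ is the spectral norm, $\|Q\|_F$ the Frobenius norm, and $\|Q\|_\infty=\max_a\sum_b|Q_{ab}|$. A *Laplacian* is a matrix $\sum_{c<d}w_{cd}\,e_{cd}e_{cd}^T$ with weights $w_{cd}\ge0$.

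### 2.2 Datasets and monotonicity

A dataset $\mathbf D$ is a finite list of comparisons $(a,b,r)$, where $a\ne b$ and $r$ belongs to a symmetric set $\mathfrak R\subseteq\mathbb R$. All algorithms below ignore the order of the list and identify $(a,b,r)$ with $(b,a,-r)$.

**Definition 1 (Monotonicity [1]).** An algorithm mapping datasets to $\mathbb R^A$ is *monotone* if the score of an alternative $a$ never decreases under either of these operations:

- increasing the value $r$ of a comparison $(a,b,r)$;
- appending $(a,b,\max\mathfrak R)$, when this maximum exists.

### 2.3 Linear GBT and goodness

A *root law* $f$ is a symmetric probability distribution on $\mathfrak R$, not concentrated at $0$, with finite exponential moments. The function $\Phi_f(t)=\log\int e^{rt}\,df(r)$ is then smooth, even and strictly convex, with $\Phi_f(0)=0$.

An *embedding* is a matrix $x\in\mathbb R^{D\times A}$ with columns $x_a$. Its Gram matrix is $X=x^Tx$, and $x_{ab}=x_a-x_b$. Given $\sigma>0$ and a Laplacian $L$, let $K=\sigma^{-2}I+xLx^T$. The model $\mathrm{GBT}_{f,\sigma,x,L}$ returns the scores $x^T\beta^*$, where $\beta^*$ minimizes
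$$
\tfrac12\beta^TK\beta+\sum_{(a,b,r)\in\mathbf D}\big(\Phi_f(x_{ab}^T\beta)-r\,x_{ab}^T\beta\big).
$$
Its *prior covariance* is $M=x^TK^{-1}x$, which equals $\sigma^2X$ when $L=0$.

For a positive semidefinite matrix $M=z^Tz$ and a Laplacian $Y$, define
$$
M_Y=(I+MY)^{-1}M=z^T(I+zYz^T)^{-1}z .
$$
This matrix is positive semidefinite, and
$$
y=M_Yv\quad\Longleftrightarrow\quad y=M(v-Yy). \tag{1}
$$

**Definition 2 (Goodness [1]).** A positive semidefinite matrix $M$ is *good* if $e_a^TM_Ye_{ab}\ge0$ for all $a\neq b$ and all Laplacians $Y$.

Goodness is preserved under limits. It is also preserved under positive scaling, since $(cM)_Y=cM_{cY}$.

**Proposition 1 ([1, Theorem 3]).** *If $X$ is good, then $\mathrm{GBT}_{f,\sigma,x,L}$ is monotone for all $f$, $\sigma$ and $L$.*

An embedding is a *diffusion embedding* if, for all $\lambda>0$, the matrix $(X+\lambda I)^{-1}$ has nonpositive off-diagonal entries and positive row sums. The main theorem of [1] states that such embeddings give monotone models for all $f$, $\sigma$ and $L$.

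## 3 Linear GBT with Residual Scores

We now introduce the quantities that govern monotonicity and state our results.

### 3.1 Learning with residual scores

Call an embedding $x$ *monotone* if $\mathrm{GBT}_{f,\sigma,x,L}$ is monotone for all $f$, $\sigma$ and $L$. By Lemma 1 below, if $x$ is not monotone, then $\mathrm{GBT}_{f,\sigma,x,0}$ fails to be monotone for every $f$ and every $\sigma$.

For $s\ge0$, adding residual scores of scale $s$ amounts to using the embedding
$$
x^{(s)}=\begin{pmatrix}x\\ sI\end{pmatrix},
$$
whose Gram matrix is $X+s^2I$. The choice $s=0$ gives back the model with embedding $x$. We say that $x$ is *centered* if $\sum_ax_a=0$. Centering the features leaves all learned score differences unchanged.

**Definition 3 (Lebesgue constant).** For $s>0$, let $P_s=X(X+s^2I)^{-1}$ be the hat matrix of ridge regression on $x$. Its *Lebesgue constant* and *mean Lebesgue constant* are
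$$
\Lambda_s(x)=\max_a\sum_b|(P_s)_{ab}|,\qquad \bar\Lambda_s(x)=\frac1A\sum_{a,b}|(P_s)_{ab}|.
$$

Thus $\Lambda_s(x)$ is the largest fitted value that ridge regression can produce from targets in $[-1,1]$. We will often use the identity
$$
I-P_s=s^2(X+s^2I)^{-1}. \tag{2}
$$

### 3.2 Monotonicity and the Lebesgue constant

**Theorem 1 (Monotonicity with arbitrary embeddings).** *For every embedding $x$, there is a number $s_*(x)\geq 0$, with $s_*(x)^2\le2\|X\|_\infty$, such that*
$$
x^{(s)}\text{ is monotone}\quad\Longleftrightarrow\quad s\ge s_*(x).
$$
*Moreover, the following hold.*

*(i) If $s>0$ and $\Lambda_s(x)\le1$, then $x^{(s)}$ is monotone.*

*(ii) Let $s>0$. If $x$ is centered and $\Lambda_s(x)\ge2$, then $x^{(s)}$ is not monotone. The same conclusion holds without centering if $\bar\Lambda_s(x)>5$.*

*(iii) Fix any rational $\ell\in(1,2)$. Given a centered rational embedding $x$ with $\Lambda_1(x)=\ell$, it is coNP-complete to decide whether $x^{(1)}$ is monotone.*

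*Proof.* See Section 4.4, and Appendix A for (iii). ∎

By (2), $x$ is a diffusion embedding exactly when every $P_s$ has nonnegative entries and row sums below $1$. In that case $\Lambda_s(x)<1$ for all $s>0$, so $s_*(x)=0$. This recovers the main theorem of [1].

The reduction in (iii) produces both monotone and non-monotone embeddings at each value $\ell$. Hence the constants $1$ and $2$ cannot be improved. Unless $\mathrm P=\mathrm{NP}$, no condition that is checkable in polynomial time captures exactly the monotone embeddings.

As an application, concatenations of one-hot encodings need not be good [1]. If there are $q$ encodings and every class has at most $k$ members, then $\|X\|_\infty\le qk$. Any scale with $s^2\ge2qk$ therefore guarantees monotonicity on all datasets.

### 3.3 An exact criterion

**Definition 4 (Obstruction).** Let $M$ be positive semidefinite. A vector $j\in\mathbb R^A$ with $j(\mathcal A)=0$ is an *obstruction* for $M$ if $y=Mj$ has a negative entry and
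$$
j(\{c: y_c\ge t\})\le0\qquad\text{for all }t\ge0. \tag{3}
$$

In the heat analogy of [1], $j$ is a balanced family of sources and sinks, and $y$ is the resulting temperature. Condition (3) says that no region $\{y\ge t\}$ with $t\geq0$ receives positive net heat.

**Theorem 2 (Exact criterion).** *For any $f$, $\sigma$, $x$ and $L$, the model $\mathrm{GBT}_{f,\sigma,x,L}$ is monotone if and only if its prior covariance has no obstruction.*

*Proof.* Combine Lemmas 1 and 2 of Section 4. ∎

### 3.4 Example: Gaussian embeddings

**Theorem 3 (Sharp threshold).** *Let $x_1,\dots,x_A$ be independent $\mathcal N(0,\Sigma)$ vectors, where the dimension $D$ and the covariance $\Sigma\ne0$ may depend arbitrarily on $A$. Set*
$$
T=\frac A{\sqrt{2\pi}}\max_a\sqrt{x_a^T\Sigma x_a},
$$
*and fix $\varepsilon\in(0,1)$. With probability tending to $1$ as $A\to\infty$, the following hold simultaneously for all $s\ge0$:*

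- *if $s^2+\operatorname{tr}\Sigma\ge(1+\varepsilon)T$, then $x^{(s)}$ is monotone;*
- *if $s^2+\operatorname{tr}\Sigma\le(1-\varepsilon)T$, then $x^{(s)}$ is not monotone.*

*In particular, for $\Sigma=I_D$ and any fixed $s\ge0$,*
$$
\mathbb P\big(x^{(s)}\text{ is monotone}\big)\longrightarrow
\begin{cases}1&\text{if }D\ge(1+\varepsilon)A^2/(2\pi),\\[2pt] 0&\text{if }D\le(1-\varepsilon)A^2/(2\pi).\end{cases}
$$

The proof is in Section 5. For $\Sigma=I_D$ and $\log A\ll D\ll A^2$, the theorem gives $s_*(x)^2\sim A\sqrt{D/(2\pi)}$.

By comparison, $x^{(s)}$ is a diffusion embedding with probability at most $2^{1-A}$, whatever $D$ and $s$ are. Indeed, the Gram matrix of a diffusion embedding has nonnegative entries, whereas the signs of $x_1^Tx_c$ for $c\ge2$ are independent and uniform.

## 4 The proof

We first show that goodness is necessary for monotonicity, and then that it is equivalent to the absence of obstructions. The remaining statements follow by examining possible obstructions.

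### 4.1 Goodness is necessary

**Lemma 1.** *The model $\mathrm{GBT}_{f,\sigma,x,L}$ is monotone if and only if its prior covariance $M$ is good.*

*Proof.* Let $z=K^{-1/2}x$. By a change of variable, the model equals $\mathrm{GBT}_{f,1,z,0}$, and $M=z^Tz$. Sufficiency is therefore Proposition 1.

Conversely, suppose that $e_a^TM_Ye_{ab}=-\eta<0$. For any Laplacian $Y'$ and any $e=e_{cd}$, the Sherman-Morrison formula gives
$$
M_{Y'+wee^T}=M_{Y'}-\frac{w}{1+w\,e^TM_{Y'}e}\,M_{Y'}ee^TM_{Y'}\qquad(w\ge0).
$$
So $e_a^TM_Ye_{ab}$ is a monotone function of each edge weight when the others are fixed. Let $k$ be an integer larger than all weights of $Y$. One at a time, we can move each weight to $0$ or to $k$ without increasing this quantity.

There are finitely many graphs on $\mathcal A$. Hence some unweighted graph $G$, with Laplacian $Y_G$, satisfies $e_a^TM_{kY_G}e_{ab}\le-\eta$ for infinitely many $k$. As $k\to\infty$, the matrix $(I+kzY_Gz^T)^{-1}$ tends to the orthogonal projector $\Pi$ onto
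$$
F=\{\beta: z_{cd}^T\beta=0\text{ for every edge }cd\text{ of }G\}.
$$
It follows that $z_a^T\Pi z_{ab}<0$.

Pick $r>0$ in $\mathfrak R$. Let $\mathbf D_k^\pm$ contain $k$ copies of both $(c,d,r)$ and $(c,d,-r)$ for each edge $cd$ of $G$, followed by $(a,b,\pm r)$. The loss is
$$
\tfrac12|\beta|^2+\Phi_f(z_{ab}^T\beta)\mp r\,z_{ab}^T\beta+2k\sum_{cd\in G}\Phi_f(z_{cd}^T\beta).
$$
Since $\Phi_f$ is even, the minimizers for $\mathbf D_k^\pm$ have the form $\pm\beta_k$.

Comparison with $\beta=0$ shows that both $\beta_k$ and the last term of the loss at $\beta_k$ stay bounded. As $\Phi_f$ is positive away from $0$, every limit point of $(\beta_k)$ lies in $F$. Comparison with the points of $F$ shows that such a limit point minimizes the first three terms over $F$. Therefore $\beta_k\to\zeta\,\Pi z_{ab}$, where
$$
\zeta=r-\Phi_f'\big(\zeta\,|\Pi z_{ab}|^2\big).
$$
This equation forces $\zeta>0$, so $z_a^T\beta_k<0$ for large $k$. Raising the last comparison from $-r$ to $r$ then lowers the score of $a$ from $-z_a^T\beta_k$ to $z_a^T\beta_k$. ∎

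Together with Proposition 1, this shows that an embedding is monotone exactly when its Gram matrix is good.

### 4.2 From Laplacians to level sets

**Lemma 2.** *A positive semidefinite matrix $M$ is good if and only if it has no obstruction. Moreover, if $j$ is an obstruction and $y=Mj$, then some alternative $c$ satisfies $y_c<0<j_c$.*

*Proof.* Suppose that $M$ is not good, so that some $y=M_Ye_{ab}$ has $y_a<0$. Since $y_a-y_b=e_{ab}^TM_Ye_{ab}\ge0$, we also have $y_b<0$. Put $j=e_{ab}-Yy$. Then $j(\mathcal A)=0$, and $y=Mj$ by (1). For $t\ge0$, the set $U=\{y\ge t\}$ contains neither $a$ nor $b$, so
$$
j(U)=-\sum_{c\in U,\ d\notin U}|Y_{cd}|\,(y_c-y_d)\le0.
$$
Thus $j$ is an obstruction.

Conversely, let $j$ be an obstruction and $y=Mj$. Let $t_1>\dots>t_m$ be the values of $y$, and let $p$ be the first index with $t_p<0$. Put $U_i=\{y\ge t_i\}$, $J_i=j(U_i)$ and $J_0=0$. Then $J_m=0$, and $J_i\le0$ for $i<p$. Since $Mj\neq0$, summation by parts gives
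$$
0<j^TMj=\sum_{i=1}^{m-1}(t_i-t_{i+1})J_i .
$$
Hence $J_i>0\ge J_{p-1}$ for some $i$ with $p\le i<m$. This proves the second assertion, and shows that $p<m$.

We now build a Laplacian that contradicts goodness. Choose $c_i$ with $y_{c_i}=t_i$, and set $a=c_p$, $b=c_m$ and $\lambda=\max_iJ_i>0$. Let $Y_0$ be the Laplacian of the path $c_1,\dots,c_m$ in which the edge $c_ic_{i+1}$ has weight
$$
\frac{\lambda\,1_{i\ge p}-J_i}{t_i-t_{i+1}}\ge0 .
$$
For $i<m$, this is the only edge leaving $U_i$, so $(Y_0y)(U_i)=\lambda1_{i\ge p}-J_i$. The vector
$$
v=\lambda e_{ab}-j-Y_0y
$$
therefore sums to zero on every $U_i$, and hence on every level set of $y$.

Let $Y_1$ be the Laplacian of the unweighted graph joining alternatives with equal values of $y$. Then $Y_1y=0$, and $v=Y_1u$ for some vector $u$. For $Y=Y_0+kY_1$ we have $j=\lambda e_{ab}-v-Yy$, so (1) yields
$$
y=\lambda M_Ye_{ab}-M_Yv. \tag{4}
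$$

It remains to show that $M_Yv\to0$ as $k\to\infty$. Write $M=z^Tz$, $\beta=(I+zYz^T)^{-1}zv$ and $h=z^T\beta=M_Yv$. Then
$$
|\beta|^2+k\,h^TY_1h\ \le\ h^Tv\ =\ h^TY_1u\ \le\ k\,h^TY_1h+\frac{u^TY_1u}{4k}.
$$
So $\beta\to0$ and $h\to0$. By (4), $e_a^TM_Ye_{ab}\to y_a/\lambda<0$, and $M$ is not good. ∎

### 4.3 Two properties of good matrices

A sum of good matrices need not be good [1]. Adding a diagonal matrix, however, is always safe.

**Lemma 3.** *If $M$ is good and $N$ is diagonal with nonnegative entries, then $M+N$ is good.*

*Proof.* Suppose that $j$ is an obstruction for $M+N$. Put $y=(M+N)j$ and $y'=Mj$. We have $y'_c\le y_c$ when $j_c>0$, and $y'_c\ge y_c$ when $j_c<0$. Thus, for all $c$ and $t$,
$$
j_c\,1_{y'_c\ge t}\le j_c\,1_{y_c\ge t}.
$$
Summing over $c$ shows that (3) holds for $y'$. By Lemma 2, some $c$ has $y_c<0<j_c$, and then $y'_c<0$. So $j$ is an obstruction for $M$, a contradiction. ∎

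**Lemma 4.** *Let $M$ be good and invertible. Put $Q=M^{-1}$ and $\kappa=Q\mathbf 1$, and assume that $\kappa$ has no zero entry. Then all entries of $\kappa$ are positive, and for every nonempty $U$ and every $b\notin U$,*
$$
\frac{Q(U,\{b\})}{\kappa_b}\le\frac{Q(U,U)}{\kappa(U)}. \tag{5}
$$

*Proof.* The vector $j=Qy$ has zero sum exactly when $\kappa^Ty=0$. Also, $\kappa(\mathcal A)=\mathbf 1^TQ\mathbf 1>0$.

If $\kappa_b<0$, then $y=-\mathbf 1+\kappa(\mathcal A)e_b/\kappa_b$ has only negative entries and satisfies $\kappa^Ty=0$. So $Qy$ would be an obstruction.

For (5), let $Z=\mathcal A\setminus(U\cup\{b\})$ and
$$
y=\frac{\mathbf 1_U}{\kappa(U)}-\delta\,\mathbf 1_Z-\big(1-\delta\kappa(Z)\big)\frac{e_b}{\kappa_b}.
$$
Then $\kappa^Ty=0$. For small $\delta>0$, the vector $y$ is constant and positive on $U$, and negative elsewhere. Since $Qy$ is not an obstruction, $(Qy)(U)>0$. Letting $\delta\to0$ gives (5). ∎

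### 4.4 Proof of Theorem 1

**Part (i).** Let $\eta>0$ and $Q=(1+\eta)I-P_s$, which is positive definite. Suppose that $j=Qy$ is an obstruction for $Q^{-1}$. Put $S=\{y\ge0\}$ and $u=2\,\mathbf 1_S-\mathbf 1$. Then
$$
0\ge2j(S)=u^Tj=(1+\eta)\|y\|_1-u^TP_sy\ge\big(1+\eta-\Lambda_s(x)\big)\|y\|_1>0,
$$
which is impossible. So $Q^{-1}$ is good. Letting $\eta\to0$ and using (2) shows that $X+s^2I$ is good.

**The critical scale.** The set of $s\ge0$ for which $X+s^2I$ is good is closed. By Lemma 3, it contains every number larger than one of its elements. If $s>0$ and $s^2\ge2\|X\|_\infty$, the expansion
$$
P_s=\sum_{k\ge1}(-1)^{k-1}(X/s^2)^k
$$
gives $\Lambda_s(x)\le1$. By (i), the set is therefore a half-line $[s_*,\infty)$ with $s_*^2\le2\|X\|_\infty$.

**Part (ii).** Assume that $x^{(s)}$ is monotone. Write $P=P_s$, $Q=I-P$ and $\kappa=Q\mathbf 1$. Suppose first that $\kappa$ has no zero entry, so that Lemma 4 applies. Fix $b$, and let
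$$
U=\{c\ne b:\ P_{cb}<0,\ \kappa_c\ge\kappa_b\}.
$$
If $U$ is nonempty, then $P\mathbf 1_U\ne0$. Since $P$ is positive semidefinite, this gives $Q(U,U)<|U|$. We also have $\kappa(U)\ge\kappa_b|U|$. So (5) yields
$$
\sum_{c:\ \kappa_c\ge\kappa_b}P_{cb}^-<1, \tag{6}
$$
and this holds trivially when $U$ is empty.

If $x$ is centered, then $P\mathbf 1=0$ and $\kappa=\mathbf 1$. Each absolute row sum of $P$ is then twice the left side of (6), and so $\Lambda_s(x)<2$.

In general, summing (6) over $b$ counts every unordered pair at least once. Hence $\sum_{b,c}P^-_{cb}<2A$, and
$$
\sum_{b,c}|P_{cb}|=\mathbf 1^TP\mathbf 1+2\sum_{b,c}P_{cb}^-<5A .
$$

Finally, suppose that $\kappa$ has a zero entry. Each entry of $\kappa$ is a rational function of $s$ that tends to $1$ at infinity, so it has finitely many zeros. The bound above thus applies at all $s'>s$ close enough to $s$. By continuity, $\bar\Lambda_s(x)\le5$. ∎

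## 5 Random embeddings

This section proves Theorem 3. We first close the gap of Theorem 1 for matrices near the identity whose columns are spread out. We then check that Gaussian Gram matrices are of this kind near the threshold.

### 5.1 A sharp criterion near the identity

**Lemma 5.** *Let $P$ be symmetric, and let $0\le\delta\le1/2$ and $\Gamma\ge0$ satisfy*
$$
\|P\|\le\delta,\qquad \max_b|(P\mathbf 1)_b|\le\delta,\qquad \max_b|Pe_b|\le\Gamma/\sqrt A .
$$
*Put $\nu=\max_b\sum_{c\ne b}P_{cb}^-$. Then $(I-P)^{-1}$ is good if $\nu<1-2\delta(1+\Gamma)$. It is not good if $\nu>(1+\delta)^2/(1-\delta)$.*

*Proof.* Let $Q=I-P$. All entries of $\kappa=Q\mathbf 1$ lie in $[1-\delta,1+\delta]$.

Suppose that $j=Qy$ is an obstruction, scaled so that $\|y^-\|_1=1$. From $\kappa^Ty=0$ we get
$$
\|y^+\|_1\ge\frac{1-\delta}{1+\delta}\ge1-2\delta .
$$
Integrating (3) over $t\ge0$ gives $j^Ty^+\le0$, that is,
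$$
|y^+|^2\le (y^+)^TPy^+-(y^+)^TPy^-\le\delta|y^+|^2+|y^+|\,\Gamma/\sqrt A .
$$
Hence $|y^+|\le2\Gamma/\sqrt A$. Let $S=\{y\ge0\}$. Since $y^-$ vanishes on $S$,
$$
0\ge j(S)=\|y^+\|_1-\mathbf 1_S^TPy^++\mathbf 1_S^TPy^-\ge1-2\delta-2\delta\Gamma-\nu .
$$
This proves the first claim.

For the second, suppose that $Q^{-1}$ is good and $\nu>0$. Take $b$ attaining $\nu$ and $U=\{c\ne b:P_{cb}<0\}$. Then (5) gives $\nu/(1+\delta)\le(1+\delta)/(1-\delta)$. ∎

### 5.2 Proof of Theorem 3

All estimates below hold with probability tending to $1$. Write $\rho_b=(x_b^T\Sigma x_b)^{1/2}$ and $\rho=\max_b\rho_b$, so that $T=A\rho/\sqrt{2\pi}$.

**The size of $\rho$.** The variables $\rho_b^2$ are independent, with mean $\|\Sigma\|_F^2$ and second moment at most $3\|\Sigma\|_F^4$. By the Paley-Zygmund inequality, each exceeds $(1-\eta)\|\Sigma\|_F^2$ with probability at least $\eta^2/3$, for any $\eta\in(0,1)$. Each $\rho_b$ is also at least $\|\Sigma\|$ times the absolute value of a standard normal variable. Therefore
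$$
\rho\ge(1-o(1))\|\Sigma\|_F,\qquad \rho/\|\Sigma\|\to\infty. \tag{7}
$$

**The spectral norm and the diagonal.** Fix $\alpha\in\{1-\varepsilon,1+\varepsilon\}$, and let
$$
E=\frac{X-(\operatorname{tr}\Sigma)I}{\alpha T}.
$$
For $\xi\sim\mathcal N(0,\Sigma)$ and $t>0$, the inequality of Laurent and Massart [13, Lemma 1] gives
$$
\mathbb P\Big(\big||\xi|^2-\operatorname{tr}\Sigma\big|>2\|\Sigma\|_F\sqrt t+2\|\Sigma\|t\Big)\le2e^{-t}. \tag{8}
$$
This applies to $\xi=xu$ for each unit vector $u\in\mathbb R^A$.

The unit sphere has a $1/4$-net with at most $9^A$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net [14, Chapter 4]. Taking $t=3A$ in (8) and using (7), we obtain
$$
\|E\|=O\Big(\frac{\sqrt A\,\|\Sigma\|_F+A\|\Sigma\|}{A\rho}\Big)=o(1).
$$
Taking instead $u=e_b$ and $t=2\log A$ gives $\max_b|E_{bb}|=O(\log A/A)$.

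**The columns.** For $c\ne b$, write $x_c^Tx_b=\rho_b\,g_{cb}$. Conditioning on $x_b$ shows that, for each fixed $b$, the variables $g_{cb}$ are independent standard normals. Chernoff's bound and a union bound give, simultaneously for all $b$,
$$
\sum_{c\ne b}g_{cb}^\pm=\frac A{\sqrt{2\pi}}+O\big(\sqrt{A\log A}\big),\qquad\sum_{c\ne b}g_{cb}^2\le2A .
$$
Since $E_{cb}=\sqrt{2\pi}\,\rho_b\,g_{cb}/(\alpha A\rho)$, it follows that
$$
\max_b|Ee_b|=O(A^{-1/2}),\qquad\max_b|(E\mathbf 1)_b|=o(1),\qquad\max_b\sum_{c\ne b}E_{cb}^-=\frac1\alpha+o(1). \tag{9}
$$

**Conclusion.** The matrix $I+E$ is positive definite. Put $P=I-(I+E)^{-1}$. Then $\|P\|=o(1)$ and $P=E-PE$. Uniformly in $b$,
$$
|Pe_b|\le2|Ee_b|,\qquad\|(P-E)e_b\|_1\le\sqrt A\,\|P\|\,|Ee_b|=o(1).
$$
So (9) also holds for $P$. By Lemma 5, $I+E$ is good for $\alpha=1+\varepsilon$, and is not good for $\alpha=1-\varepsilon$. Now observe that
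$$
X+s^2I=\alpha T(I+E)+\big(s^2+\operatorname{tr}\Sigma-\alpha T\big)I .
$$
For $\alpha=1+\varepsilon$, Lemma 3 shows that $X+s^2I$ is good whenever the last coefficient is nonnegative. For $\alpha=1-\varepsilon$ and a nonpositive coefficient, goodness of $X+s^2I$ would imply goodness of $I+E$, again by Lemma 3. This proves both general claims.

Finally, let $\Sigma=I_D$ and fix $s$. If $D\ge(1+\varepsilon)A^2/(2\pi)$, then (8) gives $\rho=(1+o(1))\sqrt D$, so $(s^2+D)/T\ge\sqrt{1+\varepsilon}-o(1)$. If $D\le(1-\varepsilon)A^2/(2\pi)$, then (7) gives $(s^2+D)/T\le\sqrt{1-\varepsilon}+o(1)$. In both cases the general claims apply with a smaller $\varepsilon$. ∎

## 6 Conclusion

Linear GBT can use arbitrary features and remain monotone on all datasets, exactly when its residual scale reaches a critical value. For centered features, the Lebesgue constant decides monotonicity outside the interval $(1,2)$, and the problem is coNP-complete at every rational point inside it. For Gaussian features, the transition has an explicit asymptotic location.

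**Limitations.** The critical scale can be large, and a large residual scale reduces the weight given to the features. We do not quantify the resulting loss of accuracy. The negative statements in Theorems 1 and 3 concern $L=0$ and worst-case datasets. A particular Laplacian prior may restore monotonicity, and Theorem 2 says exactly when it does. We do not know whether the constant $5$ in Theorem 1(ii) is optimal, or whether the decision problem remains hard when $D$ is fixed.

## Appendix A. Proof of Theorem 1(iii)

### A.1 Membership in coNP

To certify that an obstruction exists, give the ordered partition of $\mathcal A$ into level sets of $y=Mj$, together with the first negative level. The conditions of Definition 4 then become a rational system of linear equations and strict or weak linear inequalities in $j$. Linear programming checks its feasibility in polynomial time.

### A.2 The construction

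We reduce from the following NP-complete problem [15]: given a simple graph $G$ on a set $V$ of $n\ge2$ vertices and an integer $1\le k\le n^2$, does $G$ have a cut with at least $k$ edges?

Set $\nu=\ell/2\in(1/2,1)$, and define
$$
\omega=\min\big(1-\nu,\ \nu-\tfrac12\big),\qquad\eta=\frac{\omega^2}{20n^2},\qquad R=\lceil\eta^{-2}\rceil,
$$
$$
\tau=\nu+\frac{\nu+\eta(k-\frac12)}R,\qquad\gamma=1-\tau .
$$
Then $\nu+\eta k<1$ and $0<\gamma<1-\nu<1/2$.

There are $R^3+1$ alternatives. One of them is called $b$. The others include $V$ and a set $W$ of size $R$ disjoint from $V$. Let $P$ be the Laplacian obtained by adding the following weights:

- $\gamma/R^3$ between any two alternatives other than $b$;
- $\nu/R$ between $b$ and each element of $W$;
- $\eta$ on each edge of $G$.

The weighted degree of $b$ is $\nu$. Every other degree is at most $\gamma+1/R+\eta n<\nu$. Hence $\|P\|_\infty=2\nu=\ell$. Moreover, for $y\ne0$,
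$$
y^TPy\le\gamma\sum_{i\ne b}y_i^2+\nu y_b^2+\big(R^{-1/2}+R^{-1}+2\eta n\big)|y|^2<|y|^2 .
$$
So $X=(I-P)^{-1}-I$ is a rational positive semidefinite matrix, and $X\mathbf 1=0$.

We can compute a rational $x$ with $x^Tx=X$ in polynomial time. Symmetric Gaussian elimination gives $X=\sum_id_iu_iu_i^T$, with rational vectors $u_i$ and rational $d_i>0$. Each $d_i=p/q=pq/q^2$ is a sum of $O(\log(2pq))$ rational squares, by the binary expansion of $pq$. Each such square $w^2$ contributes a row $wu_i^T$ to $x$.

This embedding is centered, and its hat matrix at $s=1$ is $P$. Thus $\Lambda_1(x)=\ell$. Put $Q=I-P$. It remains to show that $Q^{-1}=X+I$ is good exactly when $G$ has no cut with at least $k$ edges. Note that $Q\mathbf 1=\mathbf 1$.

### A.3 A large cut breaks monotonicity

Suppose that at least $k$ edges of $G$ leave $V'\subseteq V$. Let $U=W\cup V'$ and $h=|U|\in[R,R+n]$. Then $Q(U,\{b\})=\nu$. Since $P(U,U)$ is the total weight leaving $U$,
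$$
P(U,U)\ge\gamma h\Big(1-\frac h{R^3}\Big)+\nu+\eta k .
$$
Therefore
$$
\frac{Q(U,U)}h-\nu\ \le\ \frac{\nu+\eta k}R-\frac\eta{2R}+\frac{\gamma h}{R^3}-\frac{\nu+\eta k}{R+n}\ \le\ \frac{n+2}{R^2}-\frac\eta{2R}\ <\ 0 .
$$
This violates (5), so $Q^{-1}$ is not good.

### A.4 Without a large cut, there is no obstruction

Suppose that every cut of $G$ has at most $k-1$ edges, and that $j=Qy$ is an obstruction. Then $y(\mathcal A)=0$, and we scale $y$ so that $\|y^+\|_1=\|y^-\|_1=1$. Let $Y_G$ be the Laplacian of $G$, extended by zero outside $V$. We have
$$
j_b=(1-\nu)y_b+\frac\nu R\,y(W),
$$
$$
j_i=\tau y_i-\frac{\gamma y_b}{R^3}-1_{i\in W}\,\frac\nu R\,(y_i-y_b)-\eta(Y_Gy)_i\qquad(i\ne b).
$$
Let $m=\max_cy_c\in(0,1]$ and $S=\{y\ge0\}$. By (3) at $t=m$, some alternative $i$ has $y_i=m$ and $j_i\le0$. We use this to bound $m$, and then show that $j(S)>0$, contradicting (3) at $t=0$.

**Case $y_b\ge0$.** If $i=b$, then $(1-\nu)m\le1/R$. Otherwise, $\tau m\le R^{-3}+R^{-1}+2\eta n$. In both cases $\omega m\le3\eta n$, so $y_b\le m\le\omega/4$.

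We now sum the formulas for $j$ over $S$. Using $(Y_Gy)(S)\le n\|y\|_1=2n$, we get
$$
j(S)\ \ge\ \omega-\gamma y_b-\frac2R-2\eta n\ \ge\ \frac{3\omega}4-3\eta n\ >\ 0 .
$$

**Case $y_b<0$.** Let $\mu=\sum_{c\in V}y_c^-$, so that $|y_b|\le1-\mu$. Here $i\neq b$, and the term $-\gamma y_b/R^3$ is positive. So $j_i\le0$ forces $i\in W\cup V$.

- If $i\in W$, then $(\tau-\nu/R)m\le\nu/R$. Since $\tau-\nu/R>\nu$, this gives $m\le1/R$.
- If $i\in V$, then $(Y_Gy)_i\le nm+\mu$. So $(\tau-\eta n)m\le\eta\mu$, which gives $m\le\mu$.

At most $k-1$ edges of $G$ leave $S\cap V$. Along each of them, $y$ drops by at most $m+\mu\le1/R+2\mu$. Summing over $S$ gives
$$
j(S)\ \ge\ \tau-\frac\nu R-\nu(1-\mu)-\eta(k-1)\Big(\frac1R+2\mu\Big)\ =\ \frac\eta{2R}+\mu\big(\nu-2\eta(k-1)\big)\ >\ 0 .
$$

Both cases contradict (3). By Lemma 2, $Q^{-1}$ is good, which completes the reduction. ∎
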